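\documentclass[conference,compsoc]{IEEEtran}

\usepackage[nocompress]{cite}
\usepackage{mathtools}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\declaretheorem[name=Definition]{definition}
\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma]{lemma}
\declaretheorem[name=Proposition]{proposition}
\declaretheorem[name=Corollary]{corollary}
\declaretheorem[name=Fact]{fact}

\newcommand{\kas}{k_{\mathrm{as}}}
\newcommand{\uacc}{u_{\mathrm{acc}}}

\begin{document}
\title{Deterrence for Less: An Exact Threshold in the PRECEDE Bidding Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\sloppy
\maketitle

\begin{abstract}
An attacker who sees a pending blockchain transaction can front-run it and take the reward that its sender discovered.
The PRECEDE protocol of Chen, Zheng, Li, and Eyal counters this with a lottery in which a bid $z$ has weight $z^k$, where $k>1$, and a losing transaction pays $\gamma$ times its bid.
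In an alternating two-player game with one transaction per player, they show that a deterring bid is a subgame-perfect equilibrium if $k\ge\max\{2,e^{1/\gamma}/\gamma\}$.
Such an exponent leaves the user a share of the reward that is exponentially small in $1/\gamma$.

We find the exact threshold in that game, under its standing anti-spam assumption $k\ge\ln2/\ln(1+\gamma)$.
This assumption alone suffices if and only if $\gamma$ lies outside an interval $(\gamma_0,(3+\sqrt5)/4)$, where $0.741<\gamma_0<0.782$.
Inside the interval, the threshold is the unique root of a scalar equation and is below $5/4$.
Above the threshold, deterrence is the only pure equilibrium outcome.
We then allow any finite numbers of attackers, transactions, and steps, with perfect information and an attacker moving last.
Here $k\ge1+1/\gamma$ makes deterrence the only pure equilibrium outcome, and at $k=1+1/\gamma$ the user keeps a $\gamma/(1+\gamma)$ share of the reward.
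\end{abstract}

\section{Introduction}\label{sec:intro}

Blockchains reward users for transactions that keep the system working, such as arbitrage between markets.
A transaction is visible before it is ordered, so an attacker can imitate it and compete for its reward.
This is \emph{front-running}~\cite{daian}.
When the highest bid always wins, the user can keep attackers out only by bidding the whole reward.

Chen, Zheng, Li, and Eyal~\cite{precede} propose to soften this competition.
Their protocol, PRECEDE, picks the first transaction with probability proportional to the $k$-th power of its bid, where $k>1$.
The winner collects a reward $R$ and pays her bid, and each loser pays $\gamma$ times hers.
For suitable $k$, a bid below $R$ then makes every later entry unprofitable.
They also show that merging one's transactions never hurts exactly when $k$ is at least the \emph{Anti-Spam bound}
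\[
  \kas(\gamma)\coloneqq\frac{\ln2}{\ln(1+\gamma)} .
\]

The user must also prefer this deterring bid to \emph{accommodation}, in which she bids less and lets an attacker enter.
The main equilibrium theorem of~\cite{precede} establishes this preference for
\begin{equation}\label{eq:old}
  k\ge\max\{2,\;e^{1/\gamma}/\gamma\},
\end{equation}
in a game with one attacker and one transaction per player.
The condition is expensive.
At $\gamma=0.259$, the rate they measure on Uniswap~V2, it asks for $k\approx184$ and leaves the user $2.6\%$ of the reward.
Their simulations, which cover $k\le20$ and two ranges of $\gamma$, suggest that the true threshold is at or near $\kas(\gamma)$.
They leave open where it lies, and even whether a larger exponent can fail when a smaller one works.

We answer both questions.
Working in their model (\S\ref{sec:model}), we compare deterrence with accommodation for all $k>1$ and $\gamma>0$ (\S\ref{sec:two}).
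Together with Anti-Spam, the comparison reduces to one condition, $k\ge\kappa(\gamma)$.
The threshold $\kappa(\gamma)$ equals $\max\{1,\kas(\gamma)\}$, except when
\[
  \gamma_0<\gamma<\frac{3+\sqrt5}{4}\approx1.309
\]
for a constant $\gamma_0\in(0.741,0.782)$.
In that interval it is strictly larger, but remains below $5/4$.

Given their standing assumption $k\ge\kas(\gamma)$, the condition $k\ge\kappa(\gamma)$ is necessary and sufficient for a deterrence equilibrium in the game of~\cite{precede}, whatever its length (\S\ref{sec:multi}).
In particular, Equation~\ref{eq:old} can be replaced by
\[
  k\ge\max\{5/4,\;\kas(\gamma)\}.
\]
For $k>\kappa(\gamma)$, every pure subgame-perfect equilibrium ends in deterrence.
Sufficiency and uniqueness extend to several attackers and several transactions per player, provided that the attacker who moves last holds at most one transaction or moves only once.

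A separate argument removes this proviso at a modest cost (\S\ref{sec:spam}).
If $k\ge1+1/\gamma$, deterrence is the only pure equilibrium outcome for any finite numbers of attackers, transactions, and steps.
As in~\cite{precede}, all moves are observed and an attacker moves last.
We do not determine the exact threshold in this most general game.

These bounds change the choice of parameters (\S\ref{sec:param}).
They cover the revenue-maximizing exponent $k=1+1/\gamma$, which never satisfies Equation~\ref{eq:old}.
For $\gamma\le1$, the user's proven equilibrium revenue rises from at most $(1+\gamma)e^{-1/\gamma}R$ to $\gamma R/(1+\gamma)$.

To summarize, we contribute
(1)~the exact threshold for deterrence in the game of~\cite{precede};
(2)~a characterization of the rates $\gamma$ at which Anti-Spam alone suffices in that game;
(3)~uniqueness of the pure equilibrium outcome above the threshold; and
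(4)~a sufficient condition, linear in $1/\gamma$, for games with many attackers who may all spam.

\section{Related Work}\label{sec:related}

Daian et al.~\cite{daian} document front-running and the bidding contests it causes.
Many defenses rely on arrival order~\cite{kelkar} or on hiding transaction contents; see~\cite{precede} for an overview.
Zhu et al.~\cite{zhu} study losing fees in priority auctions, where the highest bid wins.

The closest work is that of Chen et al.~\cite{precede}.
The protocol, the deterrence bid, the Anti-Spam bound, and the revenue-maximizing exponent are theirs.
So is the plan of bounding the user's revenue through the attacker's last move while obtaining off-path equilibria from an existence theorem.
They bound the accommodation revenue by $R/(k\min\{1,\gamma\})$, which ignores the user's payment and leads to Equation~\ref{eq:old}.
We keep that payment.

Li, Wang, and Cartlidge~\cite{lwc} analyze the same allocation and payment rules with simultaneous bids and $\gamma\le1$.
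They characterize Sybil-proofness and, in the Sybil-proof region, best responses and pure equilibria.
In that region, the best-response part of our Lemma~\ref{lem:br} is their Theorem~2 in different coordinates.
Our question concerns a player who moves before such a response.

In contest theory, $\gamma=1$ gives the Tullock contest~\cite{tullock}.
Gao, Lu, and Wang~\cite{gao} give necessary and sufficient conditions for preemption in its two-player, two-step version, so that case of our threshold is covered by their work.
Describing best responses by effort ratios or winning shares, as we do, is a standard technique~\cite{gao,cornes}.
Hinnosaar~\cite{hinnosaar} treats many sequential players under linear weights and full payment.
Leininger and Yang~\cite{leininger} and Romano and Yildirim~\cite{romano} study players who can add to their earlier efforts.
The games below combine repeated moves with an arbitrary losing fee and several bids per player.

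\section{Model}\label{sec:model}

We recall the revenues under PRECEDE (\S\ref{sec:model:rev}) and state the two results of~\cite{precede} on which we rely (\S\ref{sec:model:facts}).

\subsection{Bids and Revenues}\label{sec:model:rev}

Fix an exponent $k>1$ and a losing-fee rate $\gamma>0$, and write $a\coloneqq1/k$.
Bids and revenues scale with the reward, so we set $R=1$.

A transaction with bid $z>0$ has \emph{weight} $z^k$.
If all transactions together have weight $T$, it wins with probability $p=z^k/T$, which we call its \emph{share}.
It earns $1-z$ if it wins and $-\gamma z$ otherwise.
Its expected revenue is
\begin{align}
  r(z,T)&=p(1-z)-(1-p)\gamma z\label{eq:r1}\\
  &=\frac zT\Bigl(z^{k-1}(1-z)-\gamma(T-z^k)\Bigr)\label{eq:r2}\\
  &=p-T^af_\gamma(p),\label{eq:r3}
\end{align}
where $f_\gamma(p)\coloneqq\gamma p^a+(1-\gamma)p^{1+a}$.
A player's revenue is the sum over her transactions, and is zero if she has none.

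\subsection{Deterrence and Merging}\label{sec:model:facts}

Let $s_0\coloneqq\gamma(k-1)$.
The \emph{deterrence bid} and the \emph{deterrence revenue} are
\begin{equation}\label{eq:b}
  b\coloneqq(1-a)\,s_0^{-a},\qquad u\coloneqq1-b .
\end{equation}

\begin{fact}[Deterrence weight, Lemma~1 of~\cite{precede}]\label{fact:det}
For all $z>0$ we have $z^{k-1}(1-z)\le\gamma b^k$, with equality at $z=1-a$.
\end{fact}

Suppose a player's opponents hold total weight $W$.
By Equation~\ref{eq:r2}, each of her transactions has non-positive revenue if $W\ge b^k$, and negative revenue if $W>b^k$.
If $W<b^k$, the single bid $1-a$ has positive revenue.
Taking $z=b$ in Fact~\ref{fact:det} also gives
\begin{equation}\label{eq:ub}
  u\le\gamma b .
\end{equation}

\begin{fact}[Merging, Theorem~2 and Proposition~1 of~\cite{precede}]\label{fact:merge}
Suppose $k\ge\kas(\gamma)$, that is, $\gamma\ge2^a-1$.
Replace a set of transactions by one transaction of the same total weight.
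The new transaction earns at least as much as the set did, and all other revenues stay the same.
\end{fact}

We also use a logarithmic form of Equation~\ref{eq:b}:
\begin{equation}\label{eq:lambda}
  b=e^{-a\lambda},\qquad \lambda\coloneqq E(a)+\ln(k\gamma),
\end{equation}
where
\[
  E(a)\coloneqq-\frac{1-a}{a}\ln(1-a)=1-\sum_{j\ge1}\frac{a^j}{j(j+1)} .
\]
The series shows that $1-a\le E(a)\le1$ and $E''(a)\le-1/3$.

\section{Game-Theoretic Analysis}\label{sec:game}

We define a family of games that contains the game of~\cite{precede} (\S\ref{sec:game:model}).
We compute the threshold from the two-step game (\S\ref{sec:two}), carry it over to longer games (\S\ref{sec:multi}), and finally let every player spam at every step (\S\ref{sec:spam}).

\subsection{Game Model}\label{sec:game:model}

\subsubsection{Players and schedule}
The players are a user and finitely many attackers, each maximizing her own revenue.
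A finite \emph{schedule} names the player who acts at each step.
The user has at least one step.
The final step belongs to an attacker, whom we call the \emph{last attacker}.

\subsubsection{Actions}
Each player has a finite \emph{capacity} $N\ge1$, which may differ between players.
She holds a vector of $N$ bids, initially zero, whose positive entries are her transactions.
At her step she sees all earlier moves and may raise any of her entries by any amounts.
Attackers must remain at zero until the user has published.
Revenues are computed from the final \emph{profile} of bids.

The game $\mathcal G_m$ of~\cite{precede} has one attacker, capacities equal to one, and $2m$ alternating steps.
Our exact threshold is sufficient in a wider class.

\begin{definition}[Simple ending]
A game has a \emph{simple ending} if the last attacker has capacity one or has only one step.
\end{definition}

The definition places no restriction on the user or on the other attackers.

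\subsubsection{Solution concept}
Throughout, SPNE means subgame-perfect Nash equilibrium in pure strategies.

\begin{definition}[Deterrence]
In a \emph{deterrence profile}, the only transaction belongs to the user and has bid $b$.
A \emph{deterrence equilibrium} is an SPNE on whose path the user publishes this transaction at her first step and no bid changes afterwards.
\end{definition}

When $u>0$, a deterrence profile meets the three goals of~\cite{precede}: No attacker wins (Causal Ordering), nobody publishes twice (Anti-Spam), and the user gains (Profitability).

\subsection{Two-Step Threshold}\label{sec:two}

In $\mathcal G_1$, the user either deters or bids some $w\in(0,b)$ and faces entry.
We express her accommodation revenue in one variable (\S\ref{sec:two:br}), show that its comparison with $u$ is monotone (\S\ref{sec:two:mono}), settle the comparison on the boundary of the Anti-Spam region (\S\ref{sec:two:bdry}), and deduce the threshold (\S\ref{sec:two:thr}).

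\subsubsection{The accommodation revenue}\label{sec:two:br}
We index outcomes by the ratio $s$ of the attacker's weight to the user's.
Define
\begin{align*}
  D(s)&\coloneqq1-\gamma+a(1+s)(1+\gamma/s)&&(s>0),\\
  x(s)&\coloneqq\frac{1}{s^aD(s)}&&(s\ge s_0),\\
  g(s)&\coloneqq\frac{1-(1+\gamma s)\,x(s)}{1+s}&&(s\ge s_0).
\end{align*}

\begin{restatable}[Best response]{lemma}{lembr}\label{lem:br}
The function $x$ is a decreasing bijection from $[s_0,\infty)$ onto $(0,b]$.
Against opposing weight $w^k$, where $w=x(s)<b$, the unique best single bid has weight $sw^k$.
A user who bids $w$ and meets this response earns $g(s)$.
\end{restatable}

The attacker's first-order condition is explicit in $w$ once $s$ is given, and her revenue there is positive exactly when $s>s_0$.
Appendix~\ref{app:br} gives the calculation, since we need it outside the range treated in~\cite{lwc}.

As $s\to\infty$ we have $(1+s)g(s)\to1$, uniformly on compact sets of parameters.
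Hence $g$ attains a positive maximum, which is continuous in $(k,\gamma)$.
Denote the \emph{accommodation revenue} and the \emph{deterrence advantage} by
\[
  \uacc\coloneqq\max_{s\ge s_0}g(s),\qquad \Delta(k,\gamma)\coloneqq u-\uacc .
\]
In particular, $\Delta\ge0$ implies $u>0$.

\subsubsection{Monotonicity}\label{sec:two:mono}
Only the sign of $\Delta$ matters for the user's choice, so we track that sign.

\begin{restatable}[Single crossing]{lemma}{lemmono}\label{lem:mono}
Suppose $\Delta(k,\gamma)\ge0$. Then
(i)~$\Delta(k,\gamma')>0$ for all $\gamma'>\gamma$, and
(ii)~$\Delta(k',\gamma)>0$ whenever $k<k'\le1+1/\gamma$.
\end{restatable}

The user falls short of the full reward by $1-g(s)$ when she accommodates and by $b$ when she deters.
For fixed $s$, the ratio of these shortfalls increases in both parameters over the stated ranges.
Appendix~\ref{app:mono} has the details.

\subsubsection{The boundary of the Anti-Spam region}\label{sec:two:bdry}
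The admissible exponents are bounded below by $1$ and by $\kas(\gamma)$.
We examine each bound in turn.
Let
\[
  \gamma_1\coloneqq\frac{3+\sqrt5}{4}.
\]

\begin{restatable}[Nearly linear weights]{lemma}{lemlin}\label{lem:lin}
If $\gamma\ge\gamma_1$, then $\Delta(k,\gamma)>0$ for $1<k\le1+1/\gamma$.
If $\gamma<\gamma_1$, then $\Delta(k,\gamma)<0$ for all $k$ close enough to $1$.
\end{restatable}

As $k\to1$, the comparison reduces to the sign of a quadratic in $s$, whose discriminant vanishes at $\gamma_1$.
See Appendix~\ref{app:lin}.

\begin{restatable}[Anti-Spam curve]{lemma}{lemcurve}\label{lem:curve}
There is a constant $k_0\in(6/5,5/4)$ such that, for every $k>1$, the advantage $\Delta(k,2^{1/k}-1)$ has the sign of $k-k_0$.
\end{restatable}

This is the central estimate, and it has to hold uniformly as $k\to\infty$, where both revenues vanish.
We rescale their difference and bound it by its value at equal bids, $s=1$, plus a small correction.
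This settles $k\ge10/7$.
For smaller $k$, the two revenues move in opposite directions along the curve, so they cross once.
Appendix~\ref{app:curve} contains the proof.

\subsubsection{The threshold}\label{sec:two:thr}
Let $\gamma_0\coloneqq2^{1/k_0}-1$, so that $0.741<\gamma_0<0.782$.

\begin{restatable}[Deterrence threshold]{theorem}{thmthr}\label{thm:thr}
For $0<\gamma<\gamma_1$, the equation $\Delta(k,\gamma)=0$ has a unique root $k^*(\gamma)>1$.
Define
\[
  \kappa(\gamma)\coloneqq
  \begin{cases}
    \ln2/\ln(1+\gamma),&0<\gamma\le\gamma_0,\\
    k^*(\gamma),&\gamma_0<\gamma<\gamma_1,\\
    1,&\gamma\ge\gamma_1 .
  \end{cases}
\]
For $k>1$, the inequalities $k\ge\kas(\gamma)$ and $\Delta(k,\gamma)\ge0$ hold together if and only if $k\ge\kappa(\gamma)$.
Both are strict if $k>\kappa(\gamma)$.
Moreover, for $\gamma_0<\gamma<\gamma_1$,
\[
  \max\{1,\kas(\gamma)\}<\kappa(\gamma)<k_0<5/4 .
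\]
\end{restatable}

Lemmas~\ref{lem:lin} and~\ref{lem:curve} give the sign of $\Delta$ on the boundary, and Lemma~\ref{lem:mono} carries it into the interior.
Appendix~\ref{app:thr} assembles these steps.

\subsection{Multiple-Step Equilibrium}\label{sec:multi}

We reduce the existence and uniqueness of deterrence to a bound on final profiles (\S\ref{sec:multi:red}), prove the bound for simple endings (\S\ref{sec:multi:bound}), and obtain the main theorem (\S\ref{sec:multi:main}).

\subsubsection{Reduction to final profiles}\label{sec:multi:red}
Consider the subgames that start when the user has published and no attacker has.
We call a profile \emph{attainable} if it is the final profile of an SPNE of such a subgame.
In an attainable profile the last attacker's final move is optimal.
Her revenue is also non-negative, because she could have stayed out.

\begin{restatable}[Reduction]{lemma}{lemred}\label{lem:red}
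The following hold in every game.
\begin{enumerate}
\item[(i)] If the user's first publication has total weight above $b^k$, then attackers who follow an SPNE never publish.
\item[(ii)] If $u>0$ and every attainable profile gives the user at most $u$, then a deterrence equilibrium exists.
\item[(iii)] If $u>0$ and every attainable profile that gives the user at least $u$ is a deterrence profile, then every SPNE ends in a deterrence profile.
\end{enumerate}
\end{restatable}

Part~(ii) adapts the construction in Lemma~4 and Theorem~4 of~\cite{precede}.
Part~(iii) holds because a bid slightly above $b$ secures almost $u$ in any SPNE.
We prove the lemma in Appendix~\ref{app:red}.

\subsubsection{Bounding the revenue}\label{sec:multi:bound}
With several attackers, the last one responds to the combined weight of everyone else.
The user might therefore hope that other attackers pay for part of the deterrence.
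The next lemma shows that she cannot gain in this way.

\begin{restatable}[Bound for simple endings]{lemma}{lemsimple}\label{lem:simple}
Suppose the game has a simple ending, $k\ge\kas(\gamma)$, and $\Delta(k,\gamma)\ge0$.
Then every attainable profile gives the user at most $u$.
If both inequalities are strict, only deterrence profiles among them give her $u$.
\end{restatable}

If the user earned $u$ with a bid below $b$, she would earn more by taking over weight from the other attackers.
This transfer ends either at the bid $b$ or at a two-player outcome, and neither pays more than $u$.
Appendix~\ref{app:simple} makes this precise.

\subsubsection{Equilibrium}\label{sec:multi:main}
We can now state the main result.

\begin{theorem}[Exact equilibrium condition]\label{thm:main}
Fix $\gamma>0$ and $k>1$.
\begin{enumerate}
\item[(i)] Suppose the game has a simple ending.
If $k\ge\kappa(\gamma)$, it has a deterrence equilibrium.
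If $k>\kappa(\gamma)$, every SPNE ends in a deterrence profile.
\item[(ii)] Suppose the user takes the second-to-last step, and either her capacity is at least two or $k\ge\kas(\gamma)$.
If $k<\kappa(\gamma)$, no SPNE ends in a deterrence profile.
\end{enumerate}
\end{theorem}

\begin{proof}
Part~(i) follows from Theorem~\ref{thm:thr} and Lemmas~\ref{lem:red} and~\ref{lem:simple}.
For part~(ii), we show that the user can earn more than $u$ against the attackers' strategies in any SPNE.

If $k<\kas(\gamma)$, her capacity is at least two.
She publishes two bids of $2^{-a}(b+\varepsilon)$ and keeps them.
By Lemma~\ref{lem:red}(i) she earns $1-(1+\gamma)2^{-a}(b+\varepsilon)$.
Since $1+\gamma<2^a$, this exceeds $u$ for small $\varepsilon>0$.

If $\kas(\gamma)\le k<\kappa(\gamma)$, then $\Delta<0$, so $g(s)>u$ for some $s>s_0$.
She waits until the second-to-last step and bids $x(s)$.
No attacker has published by then.
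By Fact~\ref{fact:merge} and Lemma~\ref{lem:br}, every optimal reply has total weight $s\,x(s)^k$, so she earns $g(s)$.
\end{proof}

The game $\mathcal G_m$ has a simple ending and gives the user the second-to-last step, so both parts apply.

\begin{corollary}[Threshold for $\mathcal G_m$]\label{cor:gm}
Let $m\ge1$, $k>1$, and $k\ge\kas(\gamma)$.
Then $\mathcal G_m$ has a deterrence equilibrium if and only if $k\ge\kappa(\gamma)$.
In particular, it has one if $k\ge5/4$ or $\gamma\notin(\gamma_0,\gamma_1)$.
\end{corollary}

\subsection{Unrestricted Spam}\label{sec:spam}

Fact~\ref{fact:merge} compares final profiles, but a player cannot merge transactions that she has already published.
An early split changes what the last attacker gains from later raises, so Lemma~\ref{lem:br} need not describe her final move.
Without a simple ending, we therefore use a bound that holds whatever she has published.

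\begin{restatable}[Bound for all games]{lemma}{lemall}\label{lem:all}
Suppose $b\le k/(k+1)$.
In every game, every attainable profile gives the user at most $u$, with equality only at a deterrence profile.
\end{restatable}

We test the last attacker's optimality with two deviations.
She gains nothing by scaling up all her bids, which limits how much she has at stake.
She also gains nothing by adding a transaction, so with a small stake the total weight must be large.
A large total weight makes every unit of winning probability expensive for the user.
Appendix~\ref{app:all} gives the proof.

By Equation~\ref{eq:b}, the hypothesis $b\le k/(k+1)$ is equivalent to Equation~\ref{eq:all} below.
It implies $u>0$, so Lemma~\ref{lem:red} yields the following theorem.

\begin{theorem}[Deterrence under unrestricted spam]\label{thm:all}
Suppose
\begin{equation}\label{eq:all}
  \gamma(k-1)\ge\bigl(1-k^{-2}\bigr)^k,
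\end{equation}
which holds in particular if $k\ge1+1/\gamma$.
Then every game of \S\ref{sec:game:model} has a deterrence equilibrium, and every SPNE ends in a deterrence profile.
\end{theorem}

As $\gamma\to0$, the ratio between $1+1/\gamma$ and the lower bound $\kappa(\gamma)$ of Theorem~\ref{thm:main}(ii) tends to $1/\ln2\approx1.44$.

\section{Parameter Selection and User Revenue}\label{sec:param}

We apply the bounds to measured losing-fee rates (\S\ref{sec:param:k}) and then compare the user's revenue with that under other ordering rules (\S\ref{sec:param:opt}).

\subsection{Choosing the Exponent}\label{sec:param:k}

Both $k\ge\kappa(\gamma)$ and Equation~\ref{eq:all} remain true when $\gamma$ increases, the former by Lemma~\ref{lem:mono}(i) and Theorem~\ref{thm:thr}.
A designer therefore needs to check only the smallest rate.

The rates measured in~\cite{precede} start at $0.259$ on Uniswap~V2 and at $0.867$ on V3.
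Since $0.259<\gamma_0$, the threshold there is $\kas(0.259)\approx3.0095$.
For games with a simple ending, this proves that their numerically chosen $k=3.010$ works for all $\gamma\ge0.259$, as does every larger exponent.
The rate $0.867$ lies in $(\gamma_0,\gamma_1)$, which explains why their simulation for V3 alone returned a value above the Anti-Spam bound.

Under unrestricted spam, $k=4$ satisfies Equation~\ref{eq:all} for all $\gamma\ge(15/16)^4/3\approx0.2575$.
It thus covers both exchanges.
The user keeps about $0.201R$ at $\gamma=0.259$ and $0.409R$ at $\gamma=0.867$.

\subsection{Optimal User Revenue}\label{sec:param:opt}

Suppose $\gamma\le1$ and $k$ satisfies Equation~\ref{eq:old}.
The function $(1+\ln t)/t$ decreases for $t\ge1$, so Equation~\ref{eq:lambda} gives
\[
  u\le a\lambda\le\gamma\,\frac{1+\ln(k\gamma)}{k\gamma}\le(1+\gamma)e^{-1/\gamma}.
\]
Chen et al.\ show that $u$ is largest at $k=1+1/\gamma$.
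That exponent is below $e^{1/\gamma}/\gamma$ when $\gamma\le1$ and below $2$ otherwise, so Equation~\ref{eq:old} never covers it.
Theorem~\ref{thm:all} does, and a short argument shows that no symmetric rule deters more cheaply with one transaction.

\begin{proposition}[Optimal revenue]\label{prop:opt}
Fix $\gamma>0$ and a game of \S\ref{sec:game:model}.
\begin{enumerate}
\item[(i)] Under PRECEDE with $k=1+1/\gamma$, an SPNE exists, and every SPNE gives the user $\gamma R/(1+\gamma)$.
\item[(ii)] Keep the payments, but use any ordering rule under which two equal bids, when they are the only ones, each win with probability $1/2$.
If an SPNE ends with one user transaction and no attacker transaction, the user earns at most $\gamma R/(1+\gamma)$.
\end{enumerate}
\end{proposition}

\begin{proof}
At $k=1+1/\gamma$ we have $s_0=1$ and $b=1/(1+\gamma)$, so part~(i) follows from Theorem~\ref{thm:all}.
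For part~(ii), let $z$ be the user's bid.
By copying it, the last attacker would earn $(R-z-\gamma z)/2$.
This cannot be positive, so $z\ge R/(1+\gamma)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

PRECEDE deters front-running with an exponent that is linear in $1/\gamma$.
In the game of Chen et al., under their Anti-Spam assumption, we found the exact threshold, which adds nothing to that assumption outside one interval of losing-fee rates.
When several attackers may all spam, the revenue-maximizing exponent still makes deterrence the only pure equilibrium outcome.
For games without a simple ending, the exponents between $\kappa(\gamma)$ and the bound of Equation~\ref{eq:all} remain open.

\appendices

\section{Proof of Lemma~\ref{lem:br}}\label{app:br}

\lembr*

\begin{proof}
Using $as_0=\gamma(1-a)$, we compute $D(s_0)=1/(1-a)$ and
\[
  \bigl(s^aD(s)\bigr)'=a\,s^{a-1}(1+s)\Bigl(1+a-\frac{as_0}{s}\Bigr).
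\]
The derivative is positive for $s\ge s_0$.
Thus $s^aD(s)$ increases from $1/b$ to infinity.
This proves the first claim, and shows that $D>0$ on $[s_0,\infty)$.

Fix $0<w<b$ and write the responding bid as $y=wt^a$.
Its revenue is
\[
  \pi(t)=\frac{t-wt^a(t+\gamma)}{1+t},
\]
with derivative
\[
  \pi'(t)=\frac{1-wt^aD(t)}{(1+t)^2}.
\]
By Fact~\ref{fact:det}, $\pi$ takes a positive value.
Since $\pi(0)=0$ and $\pi(t)\to-\infty$, it has a positive maximum.
Every maximizer $t$ satisfies $yD(t)=1$, and hence
\[
  \pi(t)=\frac{y\,\bigl(tD(t)-t-\gamma\bigr)}{1+t}=a\,y\,(t-s_0).
\]
So $t>s_0$ and $w=x(t)$, which determines $t=s$.
The user then has share $1/(1+s)$, and Equation~\ref{eq:r1} gives her $(1-w-\gamma sw)/(1+s)=g(s)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:mono}}\label{app:mono}

\lemmono*

\begin{proof}
For $s\ge s_0$, define
\[
  \Psi(k,\gamma,s)\coloneqq\frac{1-g(s)}{b}
  =\frac{s}{1+s}\cdot\frac1b+\frac{1+\gamma s}{1+s}\cdot\frac{x(s)}{b}.
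\]
Then $\Delta\ge0$ if and only if $\Psi\ge1$ for all $s\ge s_0$.
The same holds with strict inequalities, because $g$ attains its maximum.
The range $[s_0,\infty)$ shrinks when $k$ or $\gamma$ grows.
It therefore suffices to show that, for fixed $s$, the function $\Psi$ strictly increases in the relevant parameter while $s_0\le s$.

\emph{Step 1: Increasing $\gamma$.}
Both $1/b$ and $1+\gamma s$ strictly increase.
Write $D=1+a+as+B$, where $B\coloneqq\gamma(a-1+a/s)$.
Since $b$ is proportional to $\gamma^{-a}$,
\[
  \gamma\,\frac{\partial}{\partial\gamma}\ln\frac xb=a-\frac BD=\frac{a(1+a+as)-(1-a)B}{D}.
\]
This is positive, because $(1-a)B\le(1-a)a\gamma/s=a^2s_0/s\le a^2$.
Hence $\Psi$ strictly increases in $\gamma$.

\emph{Step 2: Increasing $k$.}
Differentiating with respect to $a=1/k$ gives
\begin{align*}
  \frac{\partial}{\partial a}\ln\frac1b&=\ln s_0,\\
  \frac{\partial}{\partial a}\ln\frac xb&=\ln\frac{s_0}{s}-\frac{(1+s)(1+\gamma/s)}{D}<0 .
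\end{align*}
For $k\le1+1/\gamma$ we have $s_0\le1$, so the first derivative is non-positive.
Hence $\Psi$ strictly decreases in $a$, and strictly increases in $k$, on this range.
\end{proof}

\section{Proof of Lemma~\ref{lem:lin}}\label{app:lin}

\lemlin*

\begin{proof}
Fix $s>0$ and let $k\downarrow1$.
Then $s_0\to0$, $b\to1/\gamma$, and $x(s)\to1/(s^2+2s+\gamma)$.
Consequently,
\[
  \lim_{k\downarrow1}\Psi(k,\gamma,s)=1+\frac{s\,Q(s)}{(1+s)(s^2+2s+\gamma)},
\]
where
\[
  Q(s)\coloneqq(\gamma-1)s^2+(2\gamma-3)s+2\gamma^2-\gamma-2 .
\]
The discriminant of $Q$ is $-(2\gamma-1)(4\gamma^2-6\gamma+1)$, and its only root above $1$ is $\gamma_1$.

If $\gamma\ge\gamma_1$, the leading coefficient is positive and the discriminant is non-positive, so $Q\ge0$.
By Step~2 of Appendix~\ref{app:mono}, for $1<k\le1+1/\gamma$ and $s\ge s_0$ the value $\Psi(k,\gamma,s)$ exceeds the limit above, and hence exceeds $1$.
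Thus $\Delta>0$.

If $1<\gamma<\gamma_1$, the discriminant is positive, so $Q$ is negative at its vertex $s=(3-2\gamma)/(2\gamma-2)>0$.
If $\gamma\le1$, the signs of the coefficients give $Q(s)<0$ for all $s>0$.
In both cases, fix $s>0$ with $Q(s)<0$.
For $k$ close to $1$ we have $s>s_0$ and $\Psi(k,\gamma,s)<1$, so $\Delta<0$.
\end{proof}

\section{Proof of Lemma~\ref{lem:curve}}\label{app:curve}

\lemcurve*

\begin{proof}
Throughout, $\gamma=2^a-1\in(0,1)$.
Put $v\coloneqq u/a$ and
\[
  c=c(a)\coloneqq\frac{2^a-1}{a}=\int_0^{\ln2}e^{at}\,dt .
\]
The function $c$ increases from $\ln2$ to $c(1)=1$, and $s_0=c(1-a)<1$.
The second derivative of $\ln c$ is the variance of a random variable with values in $[0,\ln2]$.
Therefore
\begin{equation}\label{eq:c}
\begin{gathered}
  0\le(\ln c)''\le(\ln2)^2/4<1/3,\\
  (\ln c)'(a)\le(\ln c)'(1)=2\ln2-1<0.39 .
\end{gathered}
\end{equation}
In particular, $\ln c\ge-0.39(1-a)$.
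Equation~\ref{eq:lambda} then gives $\lambda>0$, so $u>0$.
Equation~\ref{eq:ub} gives $u<1/2$.

Step~1 rescales $g-u$, and Steps~2 and~3 bound the result on either side of $s=1$.
Step~4 treats $a\le0.7$.
Steps~5 and~6 find the single sign change on $[0.7,1)$.

\emph{Step 1: Rescaling.}
Define
\[
  H(s)\coloneqq\frac{D(s)\,(g(s)-u)}{a},\qquad \ell(s)\coloneqq\frac{1-s^{-a}}{a}.
\]
Then $H(s)$ has the sign of $g(s)-u$.
The identity $D-1-\gamma s=(1+s)(a+a\gamma/s-\gamma)$ gives
\[
  \frac{Dg}{a}=1-c+\frac\gamma s+\frac{1+\gamma s}{1+s}\,\ell(s).
\]
Subtracting $vD=v(1-\gamma+a+a\gamma)+us+u\gamma/s$, we obtain
\begin{equation}\label{eq:H}
  H(s)=K+\frac{\gamma b}{s}-us+\frac{1+\gamma s}{1+s}\,\ell(s),
\end{equation}
where $K$ does not depend on $s$.
At $s=1$,
\begin{equation}\label{eq:H1}
\begin{aligned}
  H(1)&=1-s_0-vD(1),\\
  D(1)&=1+2a+\gamma(2a-1).
\end{aligned}
\end{equation}

\emph{Step 2: $H(s)\le H(1)$ for $s_0\le s\le1$.}
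On this range $\ell\le0$ and $(1+\gamma s)/(1+s)\ge(1+\gamma)/2=2^{a-1}$.
Thus
\[
  H(s)\le K+\gamma b/s-us+2^{a-1}\ell(s),
\]
with equality at $s=1$.
The right-hand side has derivative $s^{-1-a}(2^{a-1}-h(s))$, where
\[
  h(s)\coloneqq\gamma b\,s^{a-1}+u\,s^{1+a}.
\]
It suffices to show $h\le2^{a-1}$, and since $h$ is convex we check only the endpoints.
At $s=1$,
\[
  h(1)=\gamma+(1-\gamma)u\le(1+\gamma)/2 .
\]
At $s=s_0$, we use $bs_0^a=1-a$ and Equation~\ref{eq:ub}:
\begin{align*}
  h(s_0)&=a+\frac ub(1-a)s_0\le a+c^2a(1-a)^2\\
  &\le1-\tfrac34(1-a)\le1-(1-a)\ln2\le2^{a-1}.
\end{align*}

\emph{Step 3: A bound for $s\ge1$.}
We claim that if $s_0\le2v$, then
\begin{equation}\label{eq:right}
  H(s)\le H(1)+(1-\gamma)\frac{\ell(s)}{1+s}\qquad(s\ge1).
\end{equation}
By Equation~\ref{eq:H}, $H=K+J+(1-\gamma)\ell/(1+s)$, where $J(s)\coloneqq\gamma b/s+\gamma\ell(s)-us$.
Let $t=1/s\in(0,1]$.
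The weighted AM--GM inequality gives $t^{1+a}\le(1-a)t+at^2$, so
\begin{align*}
  J'(s)&=\gamma(t^{1+a}-bt^2)-u\\
  &\le\gamma(1-a)t(1-t)-u(1-\gamma t^2)\\
  &\le(1-t)\bigl(\gamma(1-a)t-u(1+t)\bigr)\\
  &\le a\,t(1-t)(s_0-2v)\le0 .
\end{align*}
This proves Equation~\ref{eq:right}.

\emph{Step 4: $\Delta>0$ for $0<a\le0.7$.}
We first bound $v$ from below.
The function $\lambda=E+\ln c$ is concave, by Equation~\ref{eq:c} and $E''\le-1/3$.
Its limit at $0$ is $1+\ln\ln2>0.633$.
At $a=0.7$ we have $E>0.5159$ and $-0.1142<\ln c<-0.1141$, so $\lambda>0.4017$.
Hence $\lambda\ge\mu\coloneqq0.633-0.331a$ on $(0,0.7]$.
On the same interval $\mu^2/2\le0.201-0.17a$, and so
\begin{equation}\label{eq:v}
\begin{aligned}
  v&\ge\frac{1-e^{-a\mu}}{a}\ge\mu-\frac{a\mu^2}{2}\\
  &\ge0.633-0.532a+0.17a^2 .
\end{aligned}
\end{equation}
In particular, $2v\ge1-a\ge s_0$, so Step~3 applies.

The tangent to the logarithm with slope $0.28$ gives
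\[
  \ell(s)\le\ln s\le0.28s-1-\ln0.28<0.28(1+s).
\]
By Steps~2 and~3, it is enough to show $H(1)+0.28(1-\gamma)<0$.
By Equation~\ref{eq:H1}, this reads
\begin{equation}\label{eq:goal}
  1.28-c\,(1-0.72a)<vD(1).
\end{equation}

Since $c\ge\ln2+a(\ln2)^2/2\ge0.69+0.24a$, the left-hand side is at most
\[
  0.59+0.2568a+0.1728a^2 .
\]
Since $c$ is increasing, $c\,(2a-1)\ge c(1/2)(2a-1)$, where $c(1/2)=2\sqrt2-2$.
Therefore
\[
  D(1)=1+2a+ca(2a-1)\ge1+1.17a+1.65a^2 .
\]
Multiplying by Equation~\ref{eq:v}, we find that the right-hand side of Equation~\ref{eq:goal} exceeds the left-hand side by at least
\begin{multline*}
  (0.043-0.04819a)\\
  +a^2\,(0.41921-0.6789a+0.2805a^2).
\end{multline*}
The first bracket is positive for $a\le0.7$.
The second is always positive, because $0.6789^2<0.461$ and $4\cdot0.41921\cdot0.2805>0.470$.
This proves Equation~\ref{eq:goal}.

\emph{Step 5: At most one sign change on $[0.7,1)$.}
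By Step~2, $\Delta$ has the sign of the continuous function
\[
  \delta(a)\coloneqq u-\max_{s\ge1}g(s).
\]
We show that $\delta$ strictly decreases on $[0.7,1)$.
In this step a prime denotes the derivative in $a$ along the curve, so $\gamma'=(1+\gamma)\ln2$.
Note that $\gamma>1/2$ here.

First, $\ln b=(1-a)\ln(1-a)-a\ln c$.
By Equation~\ref{eq:c},
\[
  (\ln b)'\ge-\ln(1-a)-1-\ln c-0.39a .
\]
The right-hand side exceeds $0.04$ at $a=0.7$, and its derivative is at least $1-0.78>0$.
So $b$ strictly increases and $u$ strictly decreases.

Second, we show that $g(s)$ increases for each fixed $s\ge1$.
This holds if
\[
  \Bigl(\ln\bigl((1+\gamma s)x(s)\bigr)\Bigr)'=\frac{\gamma's}{1+\gamma s}-\ln s-\frac{D'}{D}
\]
is negative.
Because $1+\gamma s\ge(1+s)/2$ and $2(s-1)/(s+1)\le\ln s$,
\[
  \frac{\gamma's}{1+\gamma s}=\Bigl(1+\frac{s-1}{1+\gamma s}\Bigr)\ln2\le(1+\ln s)\ln2 .
\]
Let $P\coloneqq(1+s)(1+\gamma/s)\ge2(1+\gamma)$.
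Then $D=1-\gamma+aP$ and $D'=P+\gamma'(a-1+a/s)$, so
\[
  D'-D\ge(1-a)(P-\gamma')-(1-\gamma).
\]
Here $P-\gamma'\ge\frac32(2-\ln2)>2\ln2$, while $1-\gamma=2-2^a\le2(1-a)\ln2$.
Thus $D'/D\ge1$.
The logarithmic derivative is at most $(1+\ln s)(\ln2-1)<0$, as required.

\emph{Step 6: Locating the sign change.}
At $a=4/5$ we have $0.7411<\gamma<0.7412$, $s_0=\gamma/4$, and $b<0.7706$.
Hence $v>0.2867$ and $D(1)>3.044$.
Equation~\ref{eq:H1} gives $H(1)<-0.057$, and Step~3 applies.
The function $\ell$ is concave, with value below $0.65$ and slope between $0.192$ and $0.193$ at $s=2.5$.
Its tangent there gives $\ell(s)\le0.17+0.193s<0.2(1+s)$.
By Equation~\ref{eq:right}, $H(s)<-0.057+0.052<0$ for all $s\ge1$.
So $\delta(4/5)>0$.

At $a=5/6$ we have $0.7817<\gamma<0.7818$, $s_0=\gamma/5$, and $b>0.7823$.
Hence $v<0.2613$ and $D(1)<3.188$, so $H(1)>0.8436-0.8331>0$.
So $\delta(5/6)<0$.

By Step~5, $\delta$ has exactly one zero $a_0$ in $[0.7,1)$, and $4/5<a_0<5/6$.
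Together with Step~4, this shows that $\Delta$ has the sign of $a_0-a$ on all of $(0,1)$.
The lemma follows with $k_0=1/a_0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:thr}}\label{app:thr}

\thmthr*

\begin{proof}
\emph{Step 1: $\Delta>0$ whenever $k\ge1+1/\gamma$.}
If $k\ge5/4$, then $\Delta(k,2^{1/k}-1)>0$ by Lemma~\ref{lem:curve}, and $\gamma\ge1/(k-1)>2^{1/k}-1$.
If $k<5/4$, then $\Delta(k,4)>0$ by Lemma~\ref{lem:lin}, and $\gamma\ge1/(k-1)>4$.
In both cases Lemma~\ref{lem:mono}(i) gives $\Delta(k,\gamma)>0$.

\emph{Step 2: The sign of $\Delta$.}
By Step~1 and Lemma~\ref{lem:mono}(ii), $\Delta(k,\gamma)\ge0$ implies $\Delta(k',\gamma)>0$ for every $k'>k$.
We combine this with Step~1, Lemma~\ref{lem:lin}, and continuity.
For $\gamma\ge\gamma_1$, the advantage is positive for all $k>1$.
For $\gamma<\gamma_1$, it has a unique zero $k^*(\gamma)>1$ and has the sign of $k-k^*(\gamma)$.

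\emph{Step 3: Comparison with the Anti-Spam bound.}
If $\gamma\le\gamma_0$, then $\kas(\gamma)\ge k_0$, and Lemma~\ref{lem:curve} gives $k^*(\gamma)\le\kas(\gamma)$.
If $\gamma_0<\gamma<1$, then $1<\kas(\gamma)<k_0$, and the same lemma gives $k^*(\gamma)>\kas(\gamma)$.
If $\gamma\ge1$, then $\kas(\gamma)\le1$.
With Step~2, these cases prove the equivalence and the claim of strictness.

Finally, $\Delta(k_0,\gamma_0)=0$.
Lemma~\ref{lem:mono}(i) gives $\Delta(k_0,\gamma)>0$ for $\gamma>\gamma_0$, so $k^*(\gamma)<k_0$ on $(\gamma_0,\gamma_1)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:red}}\label{app:red}

\lemred*

\begin{proof}
We use the following existence theorem~\cite{harris,hellwig}.
Consider a perfect-information game with finitely many players and steps, compact metric action spaces, and continuous payoffs.
If the set of feasible actions is nonempty, closed, and continuous in the history, then the game has a pure SPNE.

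\emph{Step 1: Part (i).}
Suppose the user's weight exceeds $b^k$.
It never decreases, so by Fact~\ref{fact:det} an attacker who publishes ends with negative revenue, whatever happens later.
Staying out gives her zero.
Hence no SPNE prescribes her first publication at such a history.

\emph{Step 2: Every subgame in which the user has published has an SPNE.}
We follow the truncation argument of~\cite{precede} and induct on the number of remaining steps.
With none remaining there is nothing to prove.

Let $\underline\gamma=\min\{1,\gamma\}$ and $\overline\gamma=\max\{1,\gamma\}$.
A player whose final bids sum to $L$ earns between $-\overline\gamma L$ and $1-\underline\gamma L$.
Call a move \emph{excessive} if it takes her bid sum from $L$ to more than $(1+\overline\gamma L)/\underline\gamma$.
After such a move she earns less than $-\overline\gamma L$, which she could have secured by never raising again.

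Forbid excessive moves.
Bids are then bounded, and the feasible set at each step is a simplex that varies continuously with the current bids.
Revenues are continuous, because the total weight is bounded away from zero.
The restricted subgame therefore has an SPNE.
Extend it by playing, after the first excessive move, an SPNE supplied by the induction hypothesis.
No excessive move is profitable, so the one-step deviation principle shows that the extension is an SPNE.

\emph{Step 3: Part (ii).}
Call a history \emph{quiet} if every profile along it is zero or a deterrence profile.
At quiet histories, let the user publish or keep the single bid $b$, and let the attackers stay out.
After the first move that makes the history non-quiet, play an SPNE from Step~2.

It remains to check one-step deviations at quiet histories.
An attacker has no choice at the zero profile.
At a deterrence profile, publishing gives her at most zero by Fact~\ref{fact:det}.
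The user earns $u$ by complying.
If she stays at zero, she earns $u$ when she has a later step and $0$ otherwise.
If she makes the history non-quiet, play ends in an attainable profile, which gives her at most $u$.
The strategies thus form a deterrence equilibrium.

\emph{Step 4: Part (iii).}
By part~(i), publishing and keeping the bid $b+\varepsilon$ earns the user $u-\varepsilon$ against the attackers' strategies in any SPNE.
So every SPNE gives her at least $u>0$.
In particular she publishes, and the final profile is attainable.
By hypothesis it is a deterrence profile.
\end{proof}

\section{Proof of Lemma~\ref{lem:simple}}\label{app:simple}

\lemsimple*

\begin{proof}
Recall that $\Delta\ge0$ implies $u>0$.
Fix an attainable profile with total weight $T$.
Let $z_0^k$ be the user's weight, and let $w^k$ be the weight of everyone except the last attacker, so $0<z_0\le w\le T^a$.
For $0<z\le T^a$, put $\phi(z)\coloneqq r(z,T)$.
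By Fact~\ref{fact:merge}, the user earns at most $\phi(z_0)$.

\emph{Step 1: Bids of at least $b$.}
For $b\le z\le T^a$, Equation~\ref{eq:r1} gives $\phi(z)\le pu\le u$, where $p=z^k/T$.
Equality requires $p=1$ and $z=b$.

\emph{Step 2: If $w<b$, then $\phi(w)\le\uacc$.}
Write $w=x(s)$.
We claim that the last attacker's final weight is at least $sw^k$.
Suppose her capacity is one.
Then either the best response of Lemma~\ref{lem:br} is feasible at the last step and she plays it, or her bid already exceeds it.
Suppose instead that she has only one step.
Then she holds nothing before it, and Fact~\ref{fact:merge} and Lemma~\ref{lem:br} show that every optimal move has weight $sw^k$.

Hence $p=w^k/T\le1/(1+s)$.
We have $\phi(w)=p\,(1-(1-\gamma)w)-\gamma w$.
If $\phi(w)>0$, the coefficient of $p$ is positive, and so $\phi(w)\le g(s)\le\uacc$.
Otherwise the bound holds because $\uacc>0$.

\emph{Step 3: $ku>\max\{0,1-k\gamma\}\,b$.}
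This is clear if $k\gamma\ge1$.
Otherwise, $k\ge\kas(\gamma)$ gives $k\gamma\ge c(a)$, and Equation~\ref{eq:c} gives $\ln(k\gamma)\ge-0.39(1-a)$.
By Equation~\ref{eq:lambda},
\begin{align*}
  \frac{ku}{b}=\frac{e^{a\lambda}-1}{a}&\ge\lambda\ge0.61(1-a)\\
  &>-\ln(k\gamma)\ge1-k\gamma .
\end{align*}

\emph{Step 4: Transferring weight to the user.}
With $T$ fixed and $p=z^k/T\le1$, differentiation gives
\begin{align*}
  z\phi'(z)&=k\phi(z)+(k-1)\gamma z-(1-\gamma)pz\\
  &\ge k\phi(z)-\max\{0,1-k\gamma\}\,z .
\end{align*}
By Step~3, $\phi'(z)>0$ whenever $z\le\min\{w,b\}$ and $\phi(z)\ge u$.

Suppose $z_0<b$ and $\phi(z_0)\ge u$.
Then $\phi$ strictly increases on $[z_0,\min\{w,b\}]$.
If $w\ge b$, this gives $\phi(b)>u$, contrary to Step~1.
So $w<b$, and Step~2 gives
\[
  u\le\phi(z_0)\le\phi(w)\le\uacc=u-\Delta .
\]
Thus $\Delta=0$ and $\phi(z_0)=u$.
Together with Step~1, this shows that the user always earns at most $u$.

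\emph{Step 5: The case of equality.}
Suppose $\Delta>0$, $k>\kas(\gamma)$, and the user earns $u$.
Steps~1 and~4 force $z_0=b$ and $T=b^k$, so no attacker has published.
Let $p_j$ be the shares of the user's transactions.
By Equation~\ref{eq:r3}, she earns $1-b\sum_jf_\gamma(p_j)$.

Put $\tilde\gamma\coloneqq2^a-1<\gamma$.
Fact~\ref{fact:merge} at the rate $\tilde\gamma$ gives $\sum_jf_{\tilde\gamma}(p_j)\ge1$.
Moreover,
\[
  f_\gamma(p)-f_{\tilde\gamma}(p)=(\gamma-\tilde\gamma)\,p^a(1-p)>0
\]
for $0<p<1$.
With two or more transactions she would therefore earn less than $u$.
So the profile is a deterrence profile.
\end{proof}

\section{Proof of Lemma~\ref{lem:all}}\label{app:all}

\lemall*

\begin{proof}
The hypothesis says that $(1+a)b\le1$, or equivalently $ab\le u$.
Fix an attainable profile with total weight $T$.
Let $q_U>0$ be the user's total share and $q$ the last attacker's, so $q_U\le1-q$.
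Let the last attacker's transactions have bids $z_j$ and shares $p_j$.
Define her \emph{stake} as
\[
  \alpha\coloneqq\sum_jp_j\bigl(1-(1-\gamma)z_j\bigr).
\]
Her revenue is $\alpha-\gamma\sum_jz_j$.
It is non-negative, so $\alpha\ge0$, and her expected payment
\[
  C\coloneqq\gamma\sum_jz_j+(1-\gamma)\sum_jp_jz_j
\]
is at most $q$.
Since her final move was optimal, no further raise improves her revenue.

\emph{Step 1: The user earns at most $q_U(1-T^a)$.}
The function $\ln(1+a)+(1-a)\ln(1-a)$ vanishes at $0$, and its derivative is at least $1/(1+a)-1+a>0$ on $(0,1)$.
Hence $(1+a)(1-a)^{1-a}>1$.
Since $b=(1-a)^{1-a}(a/\gamma)^a$, the hypothesis forces $\gamma>a$.

It follows that, for $0<p\le1$,
\[
  \frac{d}{dp}\frac{f_\gamma(p)}{p}=p^{a-2}\bigl((1-\gamma)ap-\gamma(1-a)\bigr)<0 .
\]
As $f_\gamma(1)=1$, we get $f_\gamma(p)\ge p$, with equality only at $p=1$.
Summing Equation~\ref{eq:r3} over the user's transactions proves the claim.
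The bound is strict unless she has a single transaction, of share one.

\emph{Step 2: Scaling all bids.}
Suppose the last attacker multiplies her bids by $\theta\ge1$.
Her shares become $\theta^kp_j/(1-q+\theta^kq)$, with derivatives $k(1-q)p_j$ at $\theta=1$.
The derivative of her revenue at $\theta=1$ is therefore $k(1-q)\alpha-C$.
It cannot be positive, and $C\le q$, so
\begin{equation}\label{eq:scale}
  (1-q)\,\alpha\le aq .
\end{equation}
This also holds if she has no transactions.

\emph{Step 3: Adding a transaction.}
Let $\rho\coloneqq1-\alpha$.
An additional transaction with bid $z$ would change her revenue by
\begin{multline*}
  \frac{T\alpha+z^k\bigl(1-(1-\gamma)z\bigr)}{T+z^k}-\alpha-\gamma z\\
  =\frac{z\bigl(z^{k-1}(\rho-z)-\gamma T\bigr)}{T+z^k}.
\end{multline*}
If she has spare capacity, this cannot be positive.
If she has none, she can add the weight $z^k$ to an existing transaction instead.
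That is at least as good by Fact~\ref{fact:merge}, which applies because $\gamma>a>2^a-1$.
In either case, $z^{k-1}(\rho-z)\le\gamma T$ for all $z>0$.

When $\rho>0$, take $z=(1-a)\rho$.
Fact~\ref{fact:det} gives $\gamma b^k\rho^k\le\gamma T$, that is,
\begin{equation}\label{eq:add}
  T^a\ge b\,(1-\alpha).
\end{equation}
When $\rho\le0$, Equation~\ref{eq:add} is trivial.

\emph{Step 4: Combining the bounds.}
By Step~1 and Equations~\ref{eq:add} and~\ref{eq:scale}, the user's revenue is at most
\begin{align*}
  q_U(1-T^a)&\le q_U(u+b\alpha)\le(1-q)(u+b\alpha)\\
  &\le(1-q)u+abq\le u .
\end{align*}
If she earns exactly $u$, then Step~1 is tight, so her single transaction is the only one.
Its revenue is one minus its bid, so the bid is $b$.
\end{proof}

\end{document}
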